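# An Elementary Proof of the Asymptotic Normality of the Mahalanobis Depth-Based Theil-Sen Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we give a short proof of the theorem of Li, Peng and Tan on the stochastic expansion and asymptotic normality of the Mahalanobis depth-based Theil-Sen estimators. We assume independent symmetric errors, a third-moment condition on the scale matrices, and nondegenerate limits for the score covariance and for the local quadratic expansion of the expected loss. The proof needs no uniform convergence, and the only limit law it quotes is Lyapunov's theorem. It also shows that the small-ball condition of the original theorem is superfluous. The original proof infers the quadratic expansion from convergence of the Hessians at the true parameter. We show by example that this convergence alone does not suffice, and prove that, under the other assumptions, the quadratic expansion is necessary for the stochastic expansion.

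*AMS subject classification:* primary 62G20; secondary 62G05.

*Key words:* Convex loss, Mahalanobis distance, projection, spatial median, Theil-Sen estimator.

## 1 Introduction

The Theil-Sen estimator (Theil, 1950; Sen, 1968) fits a line by taking the median of the slopes through all pairs of data points. With several regressors, one may fit the model to every subsample of a fixed size and take a multivariate median of the fits. Zhou and Serfling (2008) and Wang, Dang, Peng and Zhang (2009) used the spatial median for this purpose. Li, Peng and Tan (2009), called LPT below, measured the distance to each fit in a Mahalanobis norm. Their main result, Theorem 2, gives a stochastic expansion and a normal limit for this multivariate Theil-Sen estimator (MTSE) when the covariates are deterministic.

The proof of LPT follows Shen (2009) and has three parts. The remainder of the loss is controlled through an algebraic expansion of the norm, eigenvalue bounds and a small-ball condition on the errors. The convexity lemma (Andersen and Gill, 1982; Pollard, 1991) then gives uniform convergence, which locates the minimizer. Finally, normality comes from the theorem of Barbour and Eagleson (1985) on dissociated sums. The shortest alternative we know replaces the second part by the Basic Corollary of Hjort and Pollard (1993), which itself rests on the convexity lemma. For i.i.d. data, convex minimization is treated by Niemiro (1992) and, with U-statistic losses, by Bose (1998) and Brunel (2025).

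In this article, we replace each part by a few elementary lines.

1. The remainder is nonnegative, so one application of the Cauchy-Schwarz inequality bounds its variance in terms of its own mean. This removes the algebra, the eigenvalue bounds and the small-ball condition. The idea adapts a bound from $L_1$ and quantile regression (Knight, 1998; Koenker, 2005, Chapter 4), where a maximum over the design takes the place of our third moment.
2. Shrinking a ball toward the minimizer shows that an *integrated* error already locates it (Lemma 2). Fubini's theorem then replaces the convexity lemma. Lemma 2 is an integrated counterpart of Lemma 2 of Hjort and Pollard (1993), which uses a supremum. We are not aware of an earlier statement of it.
3. Normality follows from the classical projection of Hoeffding (1948). The covariance count needed in the first part also controls the projection error.

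One hypothesis needs care. LPT assume that the Hessians of the expected loss converge at the true parameter, and from this they write down a local quadratic expansion, their equation (41). That step needs some uniformity in $n$, and without it their theorem is false. We therefore state the hypothesis in the form their proof uses. Nothing is lost by doing so: under their other assumptions, this form is necessary for their conclusion.

Section 2 defines the estimators, and Section 3 states the theorem. Section 4 discusses the hypothesis just mentioned. Section 5 contains the proofs, beginning with that of the theorem, which does not depend on Section 4.

## 2 The Theil-Sen Estimators and the Score

This section fixes the notation.

**The Estimators.** Consider the model

$$y_j=x_j^\top\beta_0+\varepsilon_j,\qquad j=1,\dots,n, \tag{1}$$

with $\beta_0\in\mathbb R^p$ and deterministic or random covariates $x_j$. Fix $m\ge p$. The letters $I,J$ denote $m$-subsets of $\{1,\dots,n\}$, and $\operatorname{ave}_J$ is the average over all $\binom nm$ of them. We write $\|\cdot\|$ for the Euclidean norm and its operator norm.

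Let $X_J$ be the matrix with rows $x_j^\top$, $j\in J$. If $X_J$ has rank $p$, let $b_J$ be the least squares estimate from the subsample $J$, and let $A_J=\Sigma_J^{-1/2}$, where the positive definite scale matrix $\Sigma_J$ is determined by $X_J$. Thus $\|A_J\|=\lambda_{\min}^{-1/2}(\Sigma_J)$. Otherwise put $A_J=0$ and $b_J=0$. The MTSE $\hat\beta_n$ is any measurable minimizer of

$$\Psi_n(b)=\operatorname{ave}_J\big(\|A_J(b-b_J)\|-\|A_Jb_J\|\big). \tag{2}$$

This convex function either tends to infinity with $\|b\|$ or vanishes identically, so a minimizer exists. Uniqueness will not be needed.

**The Score.** Let $S(u)=u/\|u\|$, with $S(0)=0$, and set

$$U_J=A_J(b_J-\beta_0),\qquad Z_J=A_J^\top S(U_J),\qquad W_n=n^{1/2}\operatorname{ave}_J Z_J. \tag{3}$$

In the notation of LPT, $W_n=-n^{1/2}\nabla\Psi_n(\beta_0)$. Note that $\|Z_J\|\le\|A_J\|$, and that $Z_J$ is an odd function of the errors when the covariates are held fixed.

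## 3 Asymptotic Normality

We list the assumptions, compare them with those of LPT, and then state the theorem.

**Assumption 1.** *The pairs $z_j=(x_j,\varepsilon_j)$ are independent, and $(x_j,-\varepsilon_j)$ has the same distribution as $(x_j,\varepsilon_j)$.*

In particular $\mathbb EZ_J=0$ whenever $\|A_J\|$ is integrable.

**Assumption 2.** *There are positive definite matrices $D$ and $V$ such that $\operatorname{Var}(W_n)\to V$ and, for each $t\in\mathbb R^p$,*

$$n\{\mathbb E\Psi_n(\beta_0+n^{-1/2}t)-\mathbb E\Psi_n(\beta_0)\}\to Q(t):=\tfrac12t^\top Dt. \tag{4}$$

**Assumption 3.** *The scale matrices satisfy*

$$L_n:=n^{-1/2}\operatorname{ave}_J\mathbb E\|A_J\|^3\to0. \tag{5}$$

**Remark 1.** Theorem 2 of LPT concerns deterministic covariates, i.i.d. errors and $m=p\ge2$. In that setting our Assumption 1 is their Assumption 1, and (5) is their condition (24). Their small-ball condition (23), the other half of their Assumption 4, is not needed.

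**Remark 2.** Assumption 3 of LPT requires that $\operatorname{Var}(W_n)\to V$, that $\mathbb E\Psi_n$ be twice continuously differentiable near $\beta_0$, and that $\nabla^2\mathbb E\Psi_n(\beta_0)\to D$. Their proof uses the Hessians only to obtain their equation (41), which is (4). The gradient of $\mathbb E\Psi_n$ vanishes at $\beta_0$ by symmetry. Hence Taylor's formula gives (4) whenever the Hessians converge to $D$ uniformly on balls of radius $O(n^{-1/2})$ about $\beta_0$. This uniformity is automatic if the $z_j$ are i.i.d. and $\Sigma_J$ is a fixed function of $X_J$, since $\mathbb E\Psi_n$ then does not depend on $n$.

**Theorem 1.** *Under Assumptions 1–3,*

$$\hat\beta_n=\beta_0+\operatorname{ave}_J D^{-1}A_J^\top S\big(A_J(b_J-\beta_0)\big)+o_p(n^{-1/2}). \tag{6}$$

*The influence function $D^{-1}A_J^\top S$ in (6) is bounded in norm by $\|D^{-1}\|\,\|A_J\|$, whatever the responses. Moreover,*

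$$n^{1/2}(\hat\beta_n-\beta_0)\Longrightarrow\mathcal N(0,\,D^{-1}VD^{-1}).$$

## 4 Sharpness Consideration

This section explains why the Hessian condition of LPT has to be read as (4). A few high-leverage points can add curvature at $\beta_0$ that is invisible on the scale $n^{-1/2}$.

**Proposition 1.** *Let $p=m=2$ and $\Sigma_J=\mathbf I_2$, and let the errors be i.i.d. standard normal. Take*

$$x_{2k-1}=(d_k,0)^\top,\qquad x_{2k}=(0,d_k)^\top,$$

*where $d_k=k^{4/3}$ if $k$ is a perfect cube and $d_k=1$ otherwise. Then the hypotheses of Theorem 2 of LPT hold as printed, with $D=\lim\nabla^2\mathbb E\Psi_n(\beta_0)$, but the limit law of $n^{1/2}(\hat\beta_n-\beta_0)$ is not $\mathcal N(0,D^{-1}VD^{-1})$.*

No repair weaker than (4) is possible.

**Proposition 2.** *Suppose that Assumptions 1 and 3 hold and that $\operatorname{Var}(W_n)\to V$, with $V$ positive definite. If (6) holds for a positive definite $D$, then (4) holds with the same $D$.*

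Thus Theorem 1 covers every case in which both the printed hypotheses and the conclusion of LPT's theorem hold. For a scalar parameter and i.i.d. data, related necessary and sufficient conditions are given by Ferger (2025).

## 5 Proofs

The proof of Theorem 1 uses two lemmas and Lyapunov's theorem in the following form. If, for each $n$, the vectors $\xi_1,\dots,\xi_n$ are independent and centered, with $\sum_i\operatorname{Var}(\xi_i)\to V$ and $\sum_i\mathbb E\|\xi_i\|^3\to0$, then $\sum_i\xi_i\Longrightarrow\mathcal N(0,V)$.

**Lemma 1.** *Let $k\ge1$, and let the square integrable random vectors $T_J$ satisfy $\mathbb E\,T_I^\top T_J=0$ whenever $|I\cap J|<k$. Then*

$$\mathbb E\|\operatorname{ave}_JT_J\|^2\le(m^2/n)^k\operatorname{ave}_J\mathbb E\|T_J\|^2.$$

*Proof.* A given $J$ has at most $m^k$ subsets of size $k$, and each lies in a proportion at most $(m/n)^k$ of the sets $I$. Expand the square and apply $2T_I^\top T_J\le\|T_I\|^2+\|T_J\|^2$ to the pairs with $|I\cap J|\ge k$. □

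**Lemma 2.** *Let $|\cdot|$ be a norm on $\mathbb R^p$, with closed balls $B(w,r)$, and let $\delta>0$. If a convex function $F:\mathbb R^p\to\mathbb R$ has a minimizer $\hat t$ with $|\hat t-w|\ge6\delta$, then*

$$\int_{B(w,4\delta)}\Big|F(t)-\tfrac12|t-w|^2\Big|\,dt\ \ge\ c_\delta:=2^{-p}\delta^2\operatorname{vol}B(0,\delta).$$

*Proof.* We may take $w=0$. Put $e(t)=F(t)-\frac12|t|^2$ and $B=B(0,\delta)$. Shrink $B$ toward the minimizer by the map

$$\phi(t)=(1-\lambda)t+\lambda\hat t,\qquad\lambda=3\delta/|\hat t|\le\tfrac12.$$

For $t\in B$ we have $2\delta\le|\phi(t)|\le4\delta$, while $F(\phi(t))\le F(t)$ by convexity. Hence $e(t)-e(\phi(t))\ge\frac32\delta^2$. Integrate over $B$. The Jacobian of $\phi$ is at least $2^{-p}$, and $B$ and $\phi(B)$ are disjoint subsets of $B(0,4\delta)$. Therefore

$$\tfrac32\delta^2\operatorname{vol}B\le\int_B|e|+2^p\int_{\phi(B)}|e|\le2^p\int_{B(0,4\delta)}|e|.\qquad\square$$

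**Proof of Theorem 1.** The bound on the influence function follows from $\|S\|\le1$. Define the convex functions

$$r_J(t)=n\big(\|U_J-n^{-1/2}A_Jt\|-\|U_J\|\big)+n^{1/2}t^\top Z_J,\qquad R_n=\operatorname{ave}_Jr_J.$$

Then $\hat t_n=n^{1/2}(\hat\beta_n-\beta_0)$ minimizes

$$n\{\Psi_n(\beta_0+n^{-1/2}t)-\Psi_n(\beta_0)\}=R_n(t)-t^\top W_n. \tag{7}$$

Since $\mathbb EW_n=0$, condition (4) says that $\mathbb ER_n(t)\to Q(t)$.

*Step 1. The remainder.* The inequality $\|u-h\|\ge S(u)^\top(u-h)$ and the triangle inequality give

$$0\le r_J(t)\le2n^{1/2}\|A_J\|\,\|t\|. \tag{8}$$

Disjoint subsamples are independent. Apply Lemma 1 with $k=1$ to $r_J-\mathbb Er_J$, and then the Cauchy-Schwarz inequality to $r_J^2=r_J^{1/2}r_J^{3/2}$. With (8), this gives

$$\begin{aligned}\operatorname{Var}R_n(t)&\le\frac{m^2}{n}\operatorname{ave}_J\mathbb Er_J^2
\le\frac{m^2}{n}\big(\operatorname{ave}_J\mathbb Er_J\big)^{1/2}\big(\operatorname{ave}_J\mathbb Er_J^3\big)^{1/2}\\
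&\le m^2\big\{8\|t\|^3L_n\,\mathbb ER_n(t)\big\}^{1/2}.\end{aligned} \tag{9}$$

By (4) and (5), it follows that $\mathbb E|R_n(t)-Q(t)|\to0$ for each $t$. This expectation is at most $\mathbb ER_n(t)+Q(t)$. On any cube, the convex function $\mathbb ER_n$ is bounded by its values at the vertices, and these converge. By dominated convergence,

$$\int_K\mathbb E|R_n(t)-Q(t)|\,dt\to0\quad\text{for every compact }K. \tag{10}$$

*Step 2. The expansion.* Let $|t|=(t^\top Dt)^{1/2}$, $w_n=D^{-1}W_n$ and $F(t)=R_n(t)-t^\top W_n+Q(w_n)$. The function $F$ is convex, is minimized at $\hat t_n$, and satisfies

$$F(t)-\tfrac12|t-w_n|^2=R_n(t)-Q(t).$$

For any $\delta,M>0$, Lemma 2, Markov's inequality and Fubini's theorem give

$$\mathbb P(|\hat t_n-w_n|\ge6\delta)\le\mathbb P(|w_n|>M)+c_\delta^{-1}\int_{B(0,M+4\delta)}\mathbb E|R_n(t)-Q(t)|\,dt.$$

The integral tends to zero by (10). Also $w_n=O_p(1)$, because $W_n$ is centered and $\operatorname{Var}(W_n)\to V$. Letting $n\to\infty$ and then $M\to\infty$ yields $\hat t_n=D^{-1}W_n+o_p(1)$, which is (6).

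*Step 3. The normal limit.* Write $\operatorname{ave}_{J\ni i}$ for the average over the sets containing $i$, and put

$$\xi_i=mn^{-1/2}\operatorname{ave}_{J\ni i}\mathbb E(Z_J\mid z_i),\qquad Z_J'=Z_J-\sum_{i\in J}\mathbb E(Z_J\mid z_i).$$

The $\xi_i$ are independent and centered, and $W_n-\sum_i\xi_i=n^{1/2}\operatorname{ave}_JZ_J'$.

We have $\mathbb E(Z_J'\mid z_i)=0$ for every $i$. It follows by orthogonality that $\mathbb E\|Z_J'\|^2\le\mathbb E\|Z_J\|^2\le\mathbb E\|A_J\|^2$. It also follows that $Z_I'$ and $Z_J'$ are uncorrelated when $|I\cap J|\le1$, as one sees by conditioning on the shared observation, if there is one. Lemma 1 with $k=2$ and Jensen's inequality now give

$$\mathbb E\Big\|W_n-\sum_i\xi_i\Big\|^2\le\frac{m^4}{n}\operatorname{ave}_J\mathbb E\|A_J\|^2\le\frac{m^4}{n}(n^{1/2}L_n)^{2/3}\to0. \tag{11}$$

In particular $\sum_i\operatorname{Var}(\xi_i)\to V$. By Jensen's inequality again,

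$$\sum_i\mathbb E\|\xi_i\|^3\le m^3n^{-3/2}\sum_i\operatorname{ave}_{J\ni i}\mathbb E\|A_J\|^3=m^3L_n\to0.$$

Lyapunov's theorem and (11) yield $W_n\Longrightarrow\mathcal N(0,V)$, and Step 2 completes the proof. □

The remaining arguments concern only Section 4. They use the fact that (8), (9) and Step 3 were obtained without (4).

**Proof of Proposition 1.** The pairs of full rank are $J=\{2k-1,2l\}$, and their proportion among all pairs tends to $1/2$. For such a pair, $U_J=(\varepsilon_{2k-1}/d_k,\ \varepsilon_{2l}/d_l)^\top$. Call $J$ *exceptional* if $k$ or $l$ is a cube. The exceptional pairs have proportion $O(n^{-2/3})$.

Assumptions 1 and 3 clearly hold. Condition (23) of LPT here says that the average of $\mathbb E\min(\|X_J\|^2\varepsilon_1^{-2},n)$ over pairs of full rank is $o(n)$. It holds because the exceptional pairs contribute $O(n^{1/3})$ and the others have $\|X_J\|=1$.

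Each nonzero summand of $\mathbb E\Psi_n$ is, up to a constant, a norm convolved with a normal density. It is therefore smooth, and its Hessian at $\beta_0$ is $H(d_k,d_l)$, where

$$H(a,b)=\mathbb E\,\frac{\mathbf I_2-S(u)S(u)^\top}{\|u\|},\qquad u=(\varepsilon_1/a,\ \varepsilon_2/b)^\top.$$

On $(0,\infty)^2$, the function $H$ is continuous, positive definite and homogeneous of degree one. From $\|u\|\ge|u_1|^{1/4}|u_2|^{3/4}$ and its mirror image,

$$\|H(a,b)\|\le C\min(a^{1/4}b^{3/4},\,a^{3/4}b^{1/4}). \tag{12}$$

Suppose first that every $d_k$ is replaced by $1$. Then (4) holds with the matrix $D_0=\frac12H(1,1)$, a positive multiple of $\mathbf I_2$. By (11),

$$\operatorname{Var}(W_n)\to V=\tfrac12\,\mathbb E\Big[\big\{\mathbb E\big(\varepsilon_1(\varepsilon_1^2+\varepsilon_2^2)^{-1/2}\mid\varepsilon_1\big)\big\}^2\Big]\mathbf I_2,$$

which is positive definite. By (8) and $\|Z_J\|\le1$, restoring the $d_k$ changes $R_n(t)$ and $W_n$ by $O(n^{-1/6})$, uniformly in the sample. So Theorem 1 applies to the given design, and the limit law is $\mathcal N(0,D_0^{-1}VD_0^{-1})$.

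Now consider $\nabla^2\mathbb E\Psi_n(\beta_0)=\binom n2^{-1}\sum_{k,l}H(d_k,d_l)$. The pairs with no cube contribute $D_0+o(1)$. By (12), those with exactly one cube contribute $O(n^{-2/3}n^{1/3})$. With $\kappa=(n/2)^{1/3}$, those with two cubes $k=r^3$, $l=s^3$ contribute

$$\binom n2^{-1}\kappa^4\sum_{r,s}H\big((r/\kappa)^4,(s/\kappa)^4\big)\to D_1:=\frac12\int_0^1\!\!\int_0^1H(a^4,b^4)\,da\,db.$$

Here the Riemann sums converge because $H$ is continuous and, by (12), bounded on bounded sets. Thus the printed hypotheses hold with $D=D_0+D_1$. Since $D_1$ is positive definite and $D_0,V$ are multiples of $\mathbf I_2$, we have $D^{-1}VD^{-1}\ne D_0^{-1}VD_0^{-1}$. □

**Proof of Proposition 2.** Let $\rho_n=\mathbb ER_n$, which is convex, even, nonnegative and zero at the origin. By (6) and Step 3, $(\hat t_n,W_n)\Longrightarrow(\tau,D\tau)$, where $\tau$ is a nondegenerate normal vector.

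We first show that $\rho_n$ is pointwise bounded. Suppose instead that $\rho_n(t_0)\to\infty$ along a subsequence, and work along it. Put $G_n=R_n+\|\cdot\|^2$ and $g_n=\mathbb EG_n$. For a fixed $c\ge1$, let

$$K_n=\{g_n\le4c\},\qquad N_n=\{t:|G_n(t)-g_n(t)|>\max(c,\,g_n(t)/4)\}.$$

By (9), $\operatorname{Var}G_n(t)\le CL_n^{1/2}g_n(t)^{5/4}$, so Chebyshev's inequality gives $\sup_t\mathbb P(t\in N_n)\to0$. Hence $\operatorname{vol}(N_n\cap4K_n)/\operatorname{vol}K_n\to0$ in probability.

Consider the event $E_n=\{\hat t_n\notin6K_n,\ G_n(\hat t_n)\le2c\}$. On it, take the map $\phi$ of Lemma 2 with $\hat t=\hat t_n$, $\delta=1$ and the norm whose unit ball is $K_n$. For $t\in K_n/4$ we have $g_n(t)\le c$, $g_n(\phi(t))>4c$ and $\phi(t)\in4K_n$. If neither $t$ nor $\phi(t)$ were in $N_n$, then $G_n(t)\le2c$ and $G_n(\phi(t))>3c$, contradicting convexity. So on $E_n$,

$$4^{-p}\operatorname{vol}K_n\le(1+2^p)\operatorname{vol}(N_n\cap4K_n),$$

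and therefore $\mathbb P(E_n)\to0$.

On the other hand, $t_0\notin K_n$ for large $n$, so $K_n$ lies in a half-space $\{t:v_n^\top t\le\|t_0\|\}$ with $\|v_n\|=1$. Consequently

$$\liminf_n\mathbb P(\hat t_n\notin6K_n)\ge\min_{\|v\|=1}\mathbb P(v^\top\tau>6\|t_0\|)>0,$$

and this bound does not depend on $c$. Comparing (7) at $\hat t_n$ and at $0$ gives $G_n(\hat t_n)\le\hat t_n^\top W_n+\|\hat t_n\|^2=O_p(1)$. For large $c$ we thus have $\liminf\mathbb P(E_n)>0$, a contradiction.

We finish with two standard facts about finite convex functions on $\mathbb R^p$. A pointwise bounded sequence has a locally uniformly convergent subsequence (Rockafellar, 1970, Theorem 10.9). For random such functions, pointwise convergence in probability to a finite nonrandom limit is locally uniform in probability (Pollard, 1991).

Let $\rho$ be any subsequential limit of $\rho_n$. By (9), $R_n\to\rho$ locally uniformly in probability along that subsequence. Passing to the limit in

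$$R_n(s)-R_n(\hat t_n)\ge(s-\hat t_n)^\top W_n$$

gives $\rho(s)-\rho(\tau)\ge(s-\tau)^\top D\tau$ almost surely, for each $s$. Since $\tau$ has full support and $\rho$ is continuous, $Dt$ is a subgradient of $\rho$ at every $t$. As $\rho(0)=0$, integration along rays gives $\rho=Q$. This proves (4). □
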